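# Doubly Robust Estimation with Weak Overlap and Many Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed effects for many small cells, propensity scores cannot be estimated accurately, and some cells contain no treated or no untreated units. We determine how well the average treatment effect (ATE) can still be learned from $n$ cells of equal size $T$, with bounded data and $T$ at most polynomial in $n$. Suppose that treatment follows a fixed-effects logit, that the propensity score lies within $a$ of each boundary with probability of order $a^\gamma$, and that the treatment effect, net of a linear working model, has smoothness $s\ge0$ in this unobserved score. The minimax root mean squared error is then of order
$$n^{-1/2}+\{T\min(T,\log n)\}^{-(s+\gamma)}.$$
Our estimator attains this rate and is doubly robust. It keeps the rate if the logit is wrong, provided that a linear fixed-effects outcome model holds and nearly homogeneous cells are comparably rare. We also obtain the minimax rate for the sample ATE, the order of the largest identified set, and a necessary and sufficient cell size for inference that is as precise as if both potential outcomes were observed.

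## 1 Introduction

Causal comparisons are often credible only within a cell, such as a school, a village or an interviewer's caseload. Adjusting for cell fixed effects creates two difficulties. Overlap is weak, because treatment is rare or almost universal in some cells. The propensity score also contains an incidental parameter, which is hardest to estimate in exactly those cells. A common response is to discard the cells in which treatment does not vary. This changes the estimand.

Ma, Sant'Anna, Sasaki and Ura (2023) show how to trim a doubly robust (DR) estimator and keep its target. They reconstruct the trimmed contribution by polynomial extrapolation in the propensity score. In one of their applications, interviewer fixed effects place more than a third of the sample in the trimmed region. Their theory, however, assumes an asymptotically linear first stage, and their sufficient conditions for it concern root-$n$ consistent parametric estimators. With many small cells, the variable along which one wishes to extrapolate is latent. Its fitted value is zero in every cell without a treated unit.

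This paper shows that the extrapolation is still possible and finds the best accuracy it can deliver. We study $n$ cells of size $T$, with bounded data and $T$ at most polynomial in $n$. The working models are a logit for treatment and a linear regression for the outcome, both with unrestricted cell effects. The exponent $\gamma$ describes the tails of the propensity score, and $s$ is the smoothness of the residual treatment effect in that score. There are three contributions.

First, we construct a DR estimator of the full-population ATE that uses no estimate of any propensity score. Random thinning turns a unit's cellmates into exact replicates of its treatment lottery, even when covariates are continuous. These replicates let us trim, and correct the trimming bias, on the scale of the *true* score. The threshold can lie below $1/T$, the smallest positive treatment frequency that a cell can display.

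Second, we prove matching lower bounds. The minimax error for the population ATE is of order $n^{-1/2}+\{T\min(T,\log n)\}^{-(s+\gamma)}$. It is the same over the logit model and over the union of the two models. Discarding homogeneous cells can instead leave a bias of order $T^{-\gamma}$, however smooth the effect is.

Third, we settle when standard inference is possible. Suppose that the average effect varies across cells. Then an estimator can uniformly match the normal limit of the infeasible average of individual effects if and only if $(T\log n)^{s+\gamma}/\sqrt n\to\infty$. For $\gamma=1/2$ and $s=2$, this requires $T\gg n^{1/5}/\log n$. Discarding cells requires $T\gg n$ to make its worst-case bias negligible.

Our analysis connects several literatures. Khan and Tamer (2010) establish that weak overlap makes the ATE irregular. Ma and Wang (2020), Sasaki and Ura (2022) and Ma et al. (2023) develop the boundary bias correction on which we build. Dorn (2025) studies thresholded DR estimators under tail conditions like ours. These papers require accurate estimates of individual propensity scores.

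For grouped data, Skinner and D'Arrigo (2011) weight by conditional logit probabilities. Arkhangelsky and Imbens (2024) give DR estimators for a subpopulation in which overlap holds. Chernozhukov, Fernández-Val, Hahn and Newey (2013) bound the contribution of cells without treatment variation, and Verdier (2020) extrapolates to them under a linear restriction.

Closest to us are two papers on discrete covariates. Lee and Weidner (2021) bound the ATE with polynomial weights built from units that share a covariate value. Zeng, Balakrishnan, Han and Kennedy (2024) give risk bounds that match up to logarithms, under strict overlap and arbitrary cell probabilities. Our results differ in covering continuous covariates within cells, smoothness in the latent score, and misspecification of either model, with exact rates under weak overlap.

Several of our tools have precedents. Polynomial approximation is used for average effects in nonlinear panels by Davezies, D'Haultfœuille and Laage (2024) and by Beyhum, Dhaene, Pakel and Weidner (2026). Its logarithmic gain, and the dual use of moment matching for lower bounds, are familiar from support-size estimation (Wu and Yang, 2019). A transition at $T\asymp\log n$ appears for binomial mixtures in Vinayak, Kong, Valiant and Kakade (2019). Shifting a logit index by accept–reject sampling is the device behind local case-control sampling (Fithian and Hastie, 2014).

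**Notation.** $\mathbb E_n$ is the average over cells, and we suppress the cell index. $\Lambda$ is the logistic function, $\|\cdot\|$ is the Euclidean or operator norm, and $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the covariate dimension and on $(B,\gamma,s)$ below.

## 2 Overview

This section introduces the setup, illustrates the cost of discarding cells, and describes the estimator.

### 2.1 Setup and estimands

We observe $n$ i.i.d. cells of $T\ge2$ units. Unit $t$ has covariates $X_t$, treatment $D_t\in\{0,1\}$ and outcome $Y_t=Y_t(D_t)$. Let
$$\tau_t=Y_t(1)-Y_t(0),\qquad \bar\tau=T^{-1}\sum_t\tau_t,\qquad N=\sum_tD_t .$$
The population ATE is $\theta_0=\mathbb E[\bar\tau]$, and the sample ATE is $\theta_n=\mathbb E_n[\bar\tau]$.

Put $W_t(d)=(X_t',d,dX_t')'$, $W_t=W_t(D_t)$ and $Z_t=W_t(1)-W_t(0)$. Fix $B\ge1$, $\gamma>0$ and $s\ge0$. The two working models are as follows.

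**(PS)** Given $\mathcal F=\sigma\{\alpha^D,(X_t,Y_t(0),Y_t(1))_{t\le T}\}$, the $D_t$ are independent, with success probabilities $p_t=\Lambda(\alpha^D+X_t'\beta_0)$ and $\|\beta_0\|\le B$.

**(OR)** $Y_t(d)=\alpha^Y+W_t(d)'b_0+\varepsilon_t(d)$ with $\|b_0\|\le B$. Given $\alpha^Y$ and $(X_t,D_t)_{t\le T}$, the pairs $(\varepsilon_t(0),\varepsilon_t(1))$ have mean zero and are independent across $t$.

The cell effects $\alpha^D$ and $\alpha^Y$ may depend arbitrarily on the covariates. Under (PS), the potential outcomes may depend arbitrarily on $\alpha^D$, on the covariates and on each other.

Both slopes have standard estimators. Let $\hat b$ minimize the within-cell least squares criterion for $Y_t$ on $W_t$ over $\|b\|\le B$. Let $b^*$ minimize its expectation over the same ball.

For $j\le\lfloor T/2\rfloor$, write $\dot D_j=D_{2j}-D_{2j-1}$ and $\dot X_j=X_{2j}-X_{2j-1}$. Let $\hat\beta$ maximize, over $\|\beta\|\le B$, the pairwise conditional logit criterion (Chamberlain, 1980)
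$$\mathbb E_n\Big[\lfloor T/2\rfloor^{-1}\sum_j|\dot D_j|\log\Lambda(\dot D_j\dot X_j'\beta)\Big].$$
Ties in all optimizations are broken by a fixed measurable rule.

### 2.2 The cost of discarding homogeneous cells

Suppose that (PS) holds without covariates, so that a cell has a single score $p$. Average the treated-minus-untreated difference over the cells with $0<N<T$. As $n\to\infty$, this converges to $\mathbb E[\bar\tau\mid0<N<T]$.

Now let $p\sim\mathrm{Beta}(\gamma,\gamma)$ and $\tau_t=p(1-p)$. The discarded cells have probability of order $T^{-\gamma}$. Their mean effect tends to zero as $T$ grows, while $\theta_0>0$. The bias is therefore of order $T^{-\gamma}$, although the effect is a polynomial in $p$.

### 2.3 Trimming with bias correction on a latent propensity score

We first estimate the contribution of the untreated units,
$$\psi_n=\mathbb E_n\Big[T^{-1}\sum_t(1-D_t)\tau_t\Big].$$
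Only scores near zero are a difficulty for $\psi_n$.

**Replicating the treatment lottery.** Fix a focal unit $t$ and a trial value $\|\beta\|\le B$. Retain each unit $u\ne t$ independently with probability
$$\pi_u=\tfrac12\exp\{-2B+D_u(X_t-X_u)'\beta\}.$$
We assume below that $\|X_t\|\le1$, so $\pi_u\in[\pi_*,1/2]$ with $\pi_*=e^{-4B}/2$. Let $J$ consist of $t$ and the retained units, and put $M=|J|$ and $S=\sum_{u\in J}D_u$. Under (PS) with $\beta=\beta_0$, every member of $J$ is treated with probability exactly $p_t$.

**Removing the outcome fixed effect.** For $y\in\mathbb R^T$, let $C_{uu'}=(D_u-D_{u'})(y_u-y_{u'})$ and
$$R(y)=\frac1S\Big\{\sum_{u\in J\setminus t}C_{tu}-\frac1{M-2}\sum_{\{u,u'\}\subset J\setminus t}C_{uu'}\Big\}.$$
The second sum is over unordered pairs and is omitted if $M\le2$. We set $R=0$ if $S=0$. Adding a constant to $y$ leaves $R$ unchanged. In expectation, the second sum cancels the treatment effects of the cellmates.

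**Trimming on the true score.** Let $k=\max(\lceil s\rceil-1,0)$, and let $r$ be the smallest even integer above $2k+2+\gamma$. Put $\kappa=\pi_*/8$ and $m=\lceil\kappa T\rceil$. Call an integer $L$ *admissible* if $1\le L\le\max(1,m/r)$. The trimming threshold is
$$h=\frac{4r}{mL}\asymp\frac1{TL}.$$
Let $F_L$ be the Fejér polynomial of degree $L-1$, defined by $F_L(\sin^2x)=\{\sin(Lx)/(L\sin x)\}^2$. For $0\le j\le2k+1$, set
$$q(a)=(1-a)^mF_L\Big(\frac a{L^2h}\Big)^r,\qquad q_j(a)=(a/h)^jq(a).$$
The polynomial $q$ plays the role of $\mathbb 1\{a<h\}$. Each $q_j$ has degree at most $\bar m=m+rL$. For $K\ge\bar m$, define its Bernstein coefficients by
$$q_j(a)=\sum_{i=0}^K[q_j]_{i,K}\binom Ki a^i(1-a)^{K-i}.$$
Let $Q_j=[q_j]_{S,M-1}$ if $M>\bar m$ and $S<M$, and let $Q_j=0$ otherwise.

Write $\mathbb E_t^*$ for expectation over the thinning with the data held fixed. Define the cell statistics
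$$U(y)=\frac1T\sum_t\mathbb E_t^*[R(y)],\qquad A_j(y)=\frac1T\sum_t\mathbb E_t^*[Q_jR(y)],\qquad H_j=\frac1T\sum_t\mathbb E_t^*[Q_j(1-D_t)].$$
Unless stated otherwise, they are evaluated at $\beta=\hat\beta$.

**Correcting the bias.** Let $\hat G=(\mathbb E_nH_{i+j+1})_{i,j=0}^k$ and $\hat\rho=(\mathbb E_nH_j)_{j=0}^k$. For a sufficiently large constant $\Gamma$, fixed in Appendix B, choose
$$\hat w\in\arg\min_{\|w\|\le\Gamma}\|\hat Gw-\hat\rho\|.$$
With residuals $e_t(b)=Y_t-W_t'b$ and $\hat e=e(\hat b)$, define
$$\hat\psi=\underbrace{\mathbb E_n\Big[\frac1T\sum_t(1-D_t)Z_t'\hat b\Big]}_{\text{regression}}+\underbrace{\mathbb E_n[U(\hat e)-A_0(\hat e)]}_{\text{trimmed residual effect}}+\underbrace{\sum_{j=0}^k\hat w_j\,\mathbb E_n[A_{j+1}(\hat e)]}_{\text{bias correction}}.$$

Finally, replace $(D_t,Y_t(d),W_t(d),\hat\beta)$ by $(1-D_t,-Y_t(1-d),-W_t(1-d),-\hat\beta)$. This reflection leaves $\tau_t$, $Z_t$ and $\hat b$ unchanged. Applied to the reflected data, the same construction gives an estimator $\tilde\psi$ of the contribution of the treated units. The proposed estimator is
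$$\hat\theta=\hat\psi+\tilde\psi .$$

## 3 Theory

This section states the assumptions and the main results. Proofs are in the appendices.

### 3.1 General framework

Let $(p,\tau,Z)$ denote the values for a unit drawn uniformly from a random cell. The Hölder norm of order $s$ of a function $g$ on $[0,1]$ is
$$\max_{j\le k}\|g^{(j)}\|_\infty+\sup_{a\ne a'}\frac{|g^{(k)}(a)-g^{(k)}(a')|}{|a-a'|^{s-k}}.$$

**Assumption 1 (Boundedness and rank).** $\|X_t\|\le1$ and $|Y_t(d)|\le1$. With $\bar W$ the cell mean of $W_t$, all eigenvalues of
$$\mathbb E\Big[T^{-1}\sum_t(W_t-\bar W)(W_t-\bar W)'\Big]\quad\text{and}\quad\mathbb E\Big[\lfloor T/2\rfloor^{-1}\sum_j\dot D_j^2\dot X_j\dot X_j'\Big]$$
are at least $1/B$.

**Assumption 2 (Propensity score route).** Model (PS) holds, and:

(i) $\mathbb P(p\le a)$ and $\mathbb P(1-p\le a)$ lie in $[a^\gamma/B,\,Ba^\gamma]$ for all $a\in[0,1]$;

(ii) $g(a)=\mathbb E[\tau-Z'b^*\mid p=a]$ has Hölder norm of order $s$ at most $B$.

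**Assumption 3 (Outcome regression route).** Model (OR) holds. For all integers $j\ge1$, both $\mathbb P(N<j)$ and $\mathbb P(T-N<j)$ are at most $B(j/T)^\gamma$.

Assumption 2(ii) is the counterpart of the smoothness condition in Ma et al. (2023). It restricts only the treatment effect, and for $s=0$ it asks only for boundedness. The overlap condition in Assumption 3 concerns observed counts and involves no model for treatment.

Let $\mathcal P_{PS}$ be the class of distributions satisfying Assumptions 1 and 2, and let $\mathcal P_{OR}$ be the class satisfying Assumptions 1 and 3. Put $\mathcal P=\mathcal P_{PS}\cup\mathcal P_{OR}$. Define
$$v_T=\begin{cases}T^{-\gamma},&\gamma<1,\\ (\log T)/T,&\gamma=1,\\ 1/T,&\gamma>1,\end{cases}\qquad \ell=\min\big\{T,\ \log(e+nT^{-2s-\gamma})\big\}.$$

### 3.2 Optimal rates and inference

**Theorem 3.1 (Double robustness).** *Let $2\le T\le n^B$, and let $L$ be admissible. For a constant $C_0$, put $\eta=(v_T/n)^{1/2}+e^{C_0L}(nT^\gamma)^{-1/2}$. Then*
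$$\sup_{\mathcal P_{OR}}\|\hat\theta-\theta_n\|_2\lesssim\eta,\qquad\sup_{\mathcal P_{PS}}\|\hat\theta-\theta_n\|_2\lesssim\eta+(TL)^{-(s+\gamma)}.$$

In particular, the estimator is root-$n$ consistent on the outcome route for every fixed $T\ge2$.

From now on, take $L=\max(1,\lfloor c_0\ell\rfloor)$ for a small constant $c_0$. We also assume that $B$ exceeds a constant depending only on $\gamma$, $s$ and the covariate dimension.

**Theorem 3.2 (Minimax rates).** *Uniformly over $2\le T\le n^B$,*
$$\inf_{\check\theta}\sup_{\mathcal P}\|\check\theta-\theta_n\|_2\asymp\Big(\frac{v_T}n\Big)^{1/2}+(T\ell)^{-(s+\gamma)},\tag{3.1}$$
$$\inf_{\check\theta}\sup_{\mathcal P}\|\check\theta-\theta_0\|_2\asymp n^{-1/2}+\{T\min(T,\log n)\}^{-(s+\gamma)}.\tag{3.2}$$
*The infima are over all estimators, and $\hat\theta$ attains both rates. The lower bounds already hold over $\mathcal P_{PS}$, even if $\beta_0$ and the distribution of $p$ are known.*

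**Corollary 3.1 (Identification).** *Consider pairs $P,P'\in\mathcal P$ that generate the same distribution of observed data. The supremum of $|\theta_0(P)-\theta_0(P')|$ over these pairs is of exact order $T^{-2(s+\gamma)}$.*

Even without smoothness, the ambiguity is thus of order $T^{-2\gamma}$. This is the square of the share of homogeneous cells in Section 2.2.

For inference, let $\sigma^2=\operatorname{Var}(\bar\tau)$. Let $\hat\sigma^2$ be the sample variance across cells of
$$\hat\tau=T^{-1}\sum_tZ_t'\hat b+U(\hat e)+\tilde U,$$
where $\tilde U$ is $U(\hat e)$ computed from the reflected data.

**Theorem 3.3 (Sharp condition for oracle inference).** *Let $n\to\infty$ with $2\le T=T_n\le n^B$. Restrict the classes to distributions with $\sigma\ge\underline\sigma$, for a fixed $\underline\sigma\in(0,1/2]$.*

*(i) If $(T\log n)^{s+\gamma}/\sqrt n\to\infty$, then, uniformly over $\mathcal P$,*
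$$\hat\theta-\theta_0=(\mathbb E_n-\mathbb E)[\bar\tau]+o_p(n^{-1/2}),\qquad\sqrt n(\hat\theta-\theta_0)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$

*(ii) Otherwise, no estimator satisfies $\sqrt n(\check\theta-\theta_0)/\sigma\xrightarrow{d}\mathcal N(0,1)$ uniformly over $\mathcal P_{PS}$.*

**Remark 3.1 (Unknown exponents).** Suppose it is known only that $s\le\bar s$ and $\gamma\in[\gamma_1,\gamma_2]$, with $\gamma_1>0$. Choose $k$, $r$ and $\Gamma$ large enough for this range, and take $L=\max(1,\lfloor c\min(T,\log n)\rfloor)$. The proof of Theorem 3.1 applies after padding its Taylor vector with zeros.

If $T^{\gamma/2}\ge n^{C_0c}$, then $\eta\lesssim n^{-1/2}$. Otherwise, for small $c$,
$$(TL)^{-(s+\gamma)}\ge n^{-4C_0c(s+\gamma)/\gamma}\ge n^{C_0c-1/2}\gtrsim\eta .$$
One threshold therefore attains (3.2) over the whole range, with no logarithmic penalty.

**Remark 3.2 (Other designs).** The upper bounds are proved separately for $\hat\psi$ and $\tilde\psi$. Hence $\tilde\psi/\mathbb E_n[N/T]$ estimates the effect on the treated at the rate (3.2), in probability. This covers two-period difference-in-differences with cell-specific trends when our assumptions hold for outcome changes, which is stronger than mean parallel trends. A ratio of two ATE estimators similarly estimates the local ATE. For this, the assumptions must hold for the reduced form and the first stage, and the complier share must be bounded away from zero.

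**Remark 3.3 (Scope).** The thinning argument uses the logit link, and bounded covariates make the cell effect the only source of weak overlap. The results concern rates. We have not optimized the constants, which deteriorate quickly with $B$, or studied finite-sample performance.

## Appendix A: Auxiliary Lemmas

Assumption 1 is maintained throughout.

**Lemma A.1 (Trimming polynomial).** *On $[0,1]$, $0\le q(a)\le\min\{1,(h/a)^r\}$. For $a\le\min(h,1/2)$, $q(a)\ge c$. Moreover, $|Q_j|\le e^{CL-\kappa S/2}$.*

*Proof.* On $[0,1]$ we have $0\le F_L(z)\le\min\{1,1/(L^2z)\}$, and $F_L(z)\ge4/\pi^2$ for $z\le L^{-2}$. This proves the upper bound for $a\le L^2h$. It also proves the lower bound, since $(1-a)^m\ge e^{-2ma}\ge e^{-8r}$ on the stated range.

All roots of $F_L$ are positive and $F_L(0)=1$. For $z\ge0$, the absolute values of its monomials therefore sum to $F_L(-z)$. Writing $z=\sinh^2x$ gives
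$$F_L(-z)=\Big(\frac{\sinh Lx}{L\sinh x}\Big)^2\le e^{2Lx}\le e^{2L\sqrt z}.\tag{A.1}$$
Now let $a=zL^2h$ with $z>1$. Since $mL^2h=4rL$ and $r$ is even,
$$0\le q(a)\le e^{2rL\sqrt z-4rLz}\le e^{-2rLz}\le(L^2z)^{-r}=(h/a)^r\le1 .$$

For the last claim, put $K=M-1$. In falling factorials, the Bernstein coefficient of $a^i(1-a)^m$ is
$$\frac{(S)_i}{(K)_i}\cdot\frac{(K-S)_m}{(K-i)_m}.$$
It vanishes if $S<i$. Otherwise it is at most $(S/m)^ie^{-m(S-i)/T}\le(eS/m)^ie^{-\kappa S}$. Summing over monomials and using (A.1),
$$|Q_j|\le\Big(\frac{eSL}{4r}\Big)^j\exp\big(\sqrt{erLS}-\kappa S\big)\le e^{CL-\kappa S/2}.\qquad\square$$

**Lemma A.2 (Conditional means).** *Suppose that (PS) holds and $\beta=\beta_0$. Let $y_t=y_t(D_t)$, where $y_t(0)$ and $y_t(1)$ are $\mathcal F$-measurable and bounded by a constant. Put $\Delta_t=y_t(1)-y_t(0)$. Up to errors $O(e^{-cT})$,*
$$\mathbb E[U(y)-A_0(y)\mid\mathcal F]=T^{-1}\sum_t(1-p_t)\{1-q(p_t)\}\Delta_t,$$
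$$\mathbb E[A_j(y)\mid\mathcal F]=T^{-1}\sum_t(1-p_t)q_j(p_t)\Delta_t\qquad(j\ge1),$$
$$\mathbb E[H_j\mid\mathcal F]=T^{-1}\sum_t(1-p_t)q_j(p_t)\qquad(j\ge0).$$
*In addition,*
$$\Big|\mathbb E[U(y)\mid\mathcal F]-T^{-1}\sum_t(1-p_t)\Delta_t\Big|\lesssim T^{-1}\sum_t(1-p_t)^m+e^{-cT}.\tag{A.2}$$

*Proof.* Given $\mathcal F$ and retention, the treatment odds of unit $u$ are
$$e^{\alpha^D+X_u'\beta_0}\,e^{(X_t-X_u)'\beta_0}=\frac{p_t}{1-p_t}.$$
Given $(\mathcal F,J)$, the treatments in $J$ are thus i.i.d. Bernoulli$(p_t)$. Given also $S$, the treated subset of $J$ is uniform. For $M\ge3$ it follows that
$$\mathbb E[C_{uu'}\mid\mathcal F,J,S]=\frac{S(M-S)}{M(M-1)}(\Delta_u+\Delta_{u'}).$$
Each $u\in J\setminus t$ belongs to $M-2$ pairs in $J\setminus t$, so $\Delta_u$ cancels from $R$. This leaves
$$\mathbb E[R(y)\mid\mathcal F,J,S]=(1-S/M)\,\mathbb 1\{S\ge1\}\,\Delta_t .$$
Since $(1-S/M)\binom MS=\binom{M-1}S$, on the event $\{M>\bar m\}$ we obtain
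$$\mathbb E[R\mid\mathcal F,J]=\Delta_t(1-p_t)\{1-(1-p_t)^{M-1}\},$$
$$\mathbb E[Q_jR\mid\mathcal F,J]=\Delta_t(1-p_t)\{q_j(p_t)-q_j(0)(1-p_t)^{M-1}\},$$
$$\mathbb E[Q_j(1-D_t)\mid\mathcal F,J]=(1-p_t)q_j(p_t).$$
Here $q_j(0)=\mathbb 1\{j=0\}$.

The count $M-1$ dominates a Binomial$(T-1,\pi_*)$ variable, and $\bar m\le\pi_*T/4+r+2$. So $\{M\le\bar m\}$ has probability $O(e^{-cT})$. On that event $Q_j=0$ and $|R|\lesssim T$. The claims follow. $\square$

**Lemma A.3 (Stability).** *There are constants $C_1,c_1>0$ such that the following hold with $\zeta=e^{C_1L-c_1N}$, for all treatment vectors, all $\|\beta\|\le B$ and all $\|y\|_\infty\le1$.*

*(a) $U(y)=\sum_u\omega_uy_u$, where $\sum_u\omega_u=0$ and $|\omega_u|\lesssim D_u/(N+1)+1/T$. The same holds for $A_j$, with the bound multiplied by $\zeta$. Also $|H_j|\lesssim\zeta$.*

*(b) As functions of $\beta$, $U(y)$ is $C$-Lipschitz, and $A_j(y)$ and $H_j$ are $C\zeta$-Lipschitz.*

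*(c) Changing $(D_u,y_u)$ changes $U(y)$ by at most $C/(N_{-u}+1)$, where $N_{-u}=N-D_u$.*

*Proof.* Under the thinning, $S$ dominates a Binomial$(N,\pi_*)$ variable and $M-1$ dominates a Binomial$(T-1,\pi_*)$ variable. With Lemma A.1, this gives
$$\mathbb E_t^*(S+1)^{-2}\lesssim(N+1)^{-2},\qquad\mathbb E_t^*M^{-2}\lesssim T^{-2},\qquad\mathbb E_t^*Q_j^2\le e^{CL-cN}.\tag{A.3}$$

Let $n_1,n_0$ count the treated and untreated units in $J\setminus t$, and let $\bar y_1,\bar y_0$ be their means. Then $R=R_1-R_2$, where
$$R_1=\begin{cases}n_0(y_t-\bar y_0)/S,&D_t=1,\\ \bar y_1-y_t,&D_t=0,\end{cases}\qquad R_2=\frac{n_1}S\cdot\frac{n_0(\bar y_1-\bar y_0)}{n_1+n_0-1}.$$
Each expression is zero if it involves an empty mean.

(a) The coefficients of $R$ sum to zero. In absolute value, the coefficient of $y_u$ is at most a constant times
$$\frac{1+T\,\mathbb 1\{u=t\}}{S+1}\quad\text{if }D_u=1,\qquad\mathbb 1\{u=t\}+\frac{D_t}{S+1}+\frac1M\quad\text{if }D_u=0 .$$
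Apply (A.3), with the Cauchy–Schwarz inequality when $Q_j$ is present, and average over $t$.

For (b) and (c), we show that inserting one further unit into $J$ changes $R$ by at most
$$C\Big\{\frac{D_tT}{(S+1)^2}+\frac1{S+1}\Big\}.\tag{A.4}$$
If $D_t=1$, inserting a treated unit changes $R_1$ by at most $2T/\{S(S+1)\}$, and inserting an untreated unit changes it by at most $2/S$. If $D_t=0$, the change in $R_1$ is at most $2/(S+1)$.

We always have $|R_2|\le2$, which suffices when $n_1\le1$. When $n_1\ge2$, the two displayed factors of $R_2$ are bounded, and each changes by $O(1/n_1)$. This proves (A.4).

Now apply (A.3) with unit $u$ deleted. The expected absolute effect of inserting $u$, summed over $t\ne u$ and divided by $T$, is at most
$$C\Big\{\frac{N_{-u}}{(N_{-u}+1)^2}+\frac1{N_{-u}+1}\Big\}\lesssim\frac1{N_{-u}+1}.\tag{A.5}$$

(b) The derivative of $\mathbb E_t^*R$ in $\pi_u$ is the expected effect of inserting $u$. Only the $N$ treated units have retention probabilities that depend on $\beta$, and their gradients are bounded. So (A.5) proves the claim for $U$.

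The gradient in $\beta$ of the log-probability of $J$ has norm at most $2N$. The bounds in the proof of (a) then show that the gradients of $A_j$ and $H_j$ are $O(Ne^{CL-cN})$. This is $O(\zeta)$ for suitable $C_1,c_1$.

(c) For $t\ne u$, compare $\mathbb E_t^*R$ with its value when $u$ is deleted. That value does not depend on $(D_u,y_u)$, so (A.5) bounds the total change in these terms. For $t=u$, use $|R|\lesssim T/(S+1)$ and (A.3). $\square$

**Lemma A.4 (Counts and first stages).** *Let $T\le n^B$. On $\mathcal P$, for each fixed $c>0$,*
$$\mathbb Ee^{-cN}\lesssim T^{-\gamma},\qquad\mathbb E(N+1)^{-1}\lesssim v_T,\qquad\|\hat b-b^*\|_2\lesssim n^{-1/2}.$$
*On $\mathcal P_{OR}$, $\|\hat b-b_0\|_2\lesssim(nT)^{-1/2}$. On $\mathcal P_{PS}$, $\|\hat\beta-\beta_0\|_2\lesssim(nT)^{-1/2}$.*

*Proof.* We claim that $\mathbb Ee^{-\lambda N}\lesssim(\lambda T)^{-\gamma}$ for $0<\lambda\le1$. Under Assumption 3, this follows by summation by parts. Under (PS), $p_u\ge e^{-2B}p_t$ for all $u,t$. Hence $\mathbb Ee^{-\lambda N}\le\mathbb Ee^{-c\lambda Tp}$, and Assumption 2(i) gives the claim. Consequently,
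$$\mathbb E\frac1{N+1}=\int_0^\infty e^{-\lambda}\,\mathbb Ee^{-\lambda N}\,d\lambda\lesssim\int_0^1\min\{1,(\lambda T)^{-\gamma}\}\,d\lambda+T^{-\gamma}\lesssim v_T .$$

By Hoeffding's inequality, the sample versions of the matrices in Assumption 1 have eigenvalues at least $1/(2B)$, except on an event of probability $Ce^{-cn}\lesssim(nT)^{-1}$. On that event, the estimation errors are at most $2B$.

Off that event, the least squares criterion and the negative log-likelihood are strongly convex on the ball. The first-order conditions bound each estimation error by a constant times the difference between the sample and population gradients at the population minimizer. This difference is a centered mean of $n$ bounded i.i.d. vectors, which gives the rate $n^{-1/2}$.

Under (OR), the cell gradient at $b_0$ is proportional to $T^{-1}\sum_t(W_t-\bar W)\varepsilon_t(D_t)$. It has mean zero and second moment $O(1/T)$.

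Under (PS), $\mathbb P(\dot D_j=1\mid\dot D_j\ne0,\mathcal F)=\Lambda(\dot X_j'\beta_0)$. Given $\mathcal F$, the pair scores at $\beta_0$ are therefore independent, bounded and centered. Their cell average again has second moment $O(1/T)$. $\square$

## Appendix B: Proof of Theorem 3.1

The lemmas apply equally to the reflected data, so it suffices to bound $\hat\psi-\psi_n$. Put $\tau_t(b)=\tau_t-Z_t'b$ and
$$V(b,\beta)=U(e(b))-T^{-1}\sum_t(1-D_t)\tau_t(b),$$
with $U$ evaluated at $\beta$. Then
$$\hat\psi-\psi_n=\mathbb E_n[V(\hat b,\hat\beta)-A_0(\hat e)]+\sum_{j=0}^k\hat w_j\,\mathbb E_n[A_{j+1}(\hat e)].\tag{B.1}$$

Take $C_0=C_1$. Lemma A.4 gives $\mathbb E\zeta\lesssim e^{C_0L}T^{-\gamma}$ and $\mathbb E\zeta^2\lesssim e^{2C_0L}T^{-\gamma}$. Note also that $v_T\gtrsim T^{-1}+T^{-\gamma}$.

Let $\Xi$ be any bounded random variable with $\|\Xi\|_2\lesssim(nT)^{-1/2}$. Then
$$\big\|\Xi\,\mathbb E_n[1+\zeta]\big\|_2\lesssim\|\Xi\|_2(1+\mathbb E\zeta)+\|(\mathbb E_n-\mathbb E)\zeta\|_2\lesssim\eta .\tag{B.2}$$

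**Step 1: The outcome route.** Under (OR),
$$\hat e_t=\alpha^Y+\varepsilon_t(D_t)-W_t'(\hat b-b_0),\qquad\tau_t(\hat b)=\varepsilon_t(1)-\varepsilon_t(0)-Z_t'(\hat b-b_0).$$
By Lemma A.3(a), $\alpha^Y$ drops out of (B.1). The terms in $\hat b-b_0$ are at most $C\|\hat b-b_0\|\,\mathbb E_n[1+\zeta]$, so (B.2) applies to them.

The remainder is linear in the errors. Its coefficients depend only on covariates and treatments, because $\hat\beta$ and $\hat w$ do. Conditional on all covariates, treatments and cell effects, it has mean zero. By Lemma A.3(a), its conditional variance is at most
$$Cn^{-1}\,\mathbb E_n[(N+1)^{-1}+\zeta^2].$$
The expectation of this bound is $O(\eta^2)$, which proves the first claim.

**Step 2: Sample moments on the propensity score route.** We may assume that $T$ is large enough for $h\le1/2$. For bounded $T$, the estimator is bounded and the claim is trivial. Define
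$$\rho_j=\mathbb E[(1-p)q_j(p)],\qquad a_j(b)=\mathbb E[(1-p)q_j(p)(\tau-Z'b)],\qquad a_j=a_j(b^*).$$
Split the range of $p/h$ into dyadic intervals. Lemma A.1, Assumption 2(i) and the choice of $r$ give
$$\mathbb E[(p/h)^xq(p)]\lesssim h^\gamma\qquad(0\le x\le2k+2).\tag{B.3}$$

We claim that each of
$$\mathbb E_n[V(\hat b,\hat\beta)-A_0(\hat e)]+a_0,\qquad\mathbb E_n[A_j(\hat e)]-a_j\ \ (j\ge1),\qquad\mathbb E_n[H_j]-\rho_j\tag{B.4}$$
has $L^2$ norm $O(\eta+e^{-cT})$.

Replacing $\hat\beta$ by $\beta_0$ costs $O(\eta)$, by Lemma A.3(b), Lemma A.4 and (B.2). Next, replace $\hat b$ by a fixed $b$ in the ball, and replace $a_j$ by $a_j(b)$. Lemma A.2 shows that the resulting expressions have means $O(e^{-cT})$.

The summands $A_j$ and $H_j$ have second moments $O(\mathbb E\zeta^2)$. For $V$, the Efron–Stein inequality and Lemma A.3(c) give
$$\operatorname{Var}\{V(b,\beta_0)\mid\mathcal F\}\lesssim\frac1T+\sum_u\mathbb E\Big[\frac{p_u}{(N_{-u}+1)^2}\,\Big|\,\mathcal F\Big]=\frac1T+\mathbb E\Big[\frac{\mathbb 1\{N\ge1\}}N\,\Big|\,\mathcal F\Big].$$
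By (A.2) and Assumption 2(i), $\mathbb E[V(b,\beta_0)\mid\mathcal F]$ has second moment $O(T^{-\gamma})$. Hence
$$\mathbb E\,V(b,\beta_0)^2\lesssim v_T .\tag{B.5}$$
This proves the claimed bound for each fixed $b$.

All the expressions are affine in $b$. Their suprema over the ball are thus bounded by a constant times the sum of their absolute values at zero and at the unit coordinate vectors. The bound therefore holds at $b=\hat b$.

Finally, (B.3) and Lemma A.4 give $\|a_j(\hat b)-a_j\|_2\lesssim h^\gamma n^{-1/2}\lesssim\eta$. This proves the claim about (B.4).

**Step 3: Bounded population weights.** Let $G=(\rho_{i+j+1})_{i,j=0}^k$ and $\rho=(\rho_j)_{j=0}^k$. For a unit vector $w$, put $f_w(x)=\sum_{j\le k}w_jx^j$. Then
$$w'Gw=\mathbb E[(1-p)\,q(p)\,(p/h)\,f_w(p/h)^2].$$

Choose $\lambda\in(0,1)$ with $B\lambda^\gamma\le1/(2B)$. Let $I_i=[\lambda^{2i+1},\lambda^{2i}]$ for $0\le i\le k$. Assumption 2(i) gives $\mathbb P(p/h\in I_i)\gtrsim h^\gamma$ for every $i$.

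These $k+1$ intervals are separated by fixed gaps. Lagrange interpolation at minimizers of $|f_w|$, one in each interval, shows that $\max_i\min_{I_i}|f_w|\ge c$. With Lemma A.1, this gives $w'Gw\gtrsim h^\gamma$.

Since $\|\rho\|\lesssim h^\gamma$, the norm of $G^{-1}\rho$ is bounded by a constant. Take $\Gamma$ to be that constant. Then $G^{-1}\rho$ is feasible in the definition of $\hat w$, so
$$\|G\hat w-\rho\|\le2\Gamma\|\hat G-G\|+2\|\hat\rho-\rho\|.\tag{B.6}$$

**Step 4: The remaining bias.** Let $\bar g=(g^{(j)}(0)h^j/j!)_{j=0}^k$, which is a bounded vector. Taylor's theorem gives $|g(a)-\sum_j\bar g_j(a/h)^j|\lesssim a^s$. By (B.3),
$$a_0=\rho'\bar g+O(h^{s+\gamma}),\qquad(a_1,\dots,a_{k+1})'=G\bar g+O(h^{s+\gamma}).$$
Therefore
$$-a_0+\sum_{j=0}^k\hat w_ja_{j+1}=\bar g'(G\hat w-\rho)+O(h^{s+\gamma}).$$
Combining this with (B.1), (B.4) and (B.6) yields $\|\hat\psi-\psi_n\|_2\lesssim\eta+e^{-cT}+h^{s+\gamma}$. Because $L\le T$, the last two terms are $O((TL)^{-(s+\gamma)})$. $\square$

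## Appendix C: Proofs of Theorem 3.2 and Corollary 3.1

**Step 1: Upper bounds.** Put $x=nT^{-2s-\gamma}$, and choose $c_0\le\min\{\kappa/r,\,1/(4C_0)\}$. Then $L$ is admissible and $L\asymp\ell$.

If $L=1$, then $\eta\lesssim(v_T/n)^{1/2}$. If $L>1$, then $x\ge1$ and
$$e^{C_0L}(nT^\gamma)^{-1/2}\lesssim x^{-1/4}\,T^{-(s+\gamma)}\lesssim(T\ell)^{-(s+\gamma)}.$$
Theorem 3.1 now gives the upper bound in (3.1).

For (3.2), we use $\|\theta_n-\theta_0\|_2\le2n^{-1/2}$ and
$$n^{-1/2}+(T\ell)^{-(s+\gamma)}\asymp n^{-1/2}+\{T\min(T,\log n)\}^{-(s+\gamma)}.\tag{C.1}$$
To verify (C.1), note that both sides are of order $n^{-1/2}$ if $T^{s+\gamma}\ge\sqrt n$. Otherwise $n^{\gamma/(2s+2\gamma)}\le x\le n$, so $\log(e+x)\asymp\log n$.

**Step 2: The design for the lower bounds.** Let the $X_t$ be i.i.d. uniform on the vertices of a centered cube inscribed in the unit sphere, independently of everything else. Set $\beta_0=0$, $p_t=p\sim\mathrm{Beta}(\gamma,\gamma)$ and $Y_t(0)=0$.

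The second matrix in Assumption 1 is a fixed positive multiple of the identity. The first equals
$$\frac{T-1}{2T}\,\mathbb E[(W_1-W_2)(W_1-W_2)'].$$
The expectation does not depend on $T$. It is positive definite, as one sees from the events $(D_1,D_2)=(0,0)$ and $(1,0)$. In particular, $b^*$ is bounded independently of $B$ and $T$.

Also, $\mathbb E[Z'b^*\mid p]$ is constant. For large $B$, the design therefore belongs to $\mathcal P_{PS}$ whenever $|Y_t(1)|\le1$ and $\mathbb E[\tau\mid p]$ has Hölder norm at most one.

The count $N$ is beta-binomial, so
$$\mu_j:=\mathbb P(N=j)\asymp(j+1)^{\gamma-1}(T-j+1)^{\gamma-1}T^{1-2\gamma}.$$
Thus $\mu_0\asymp T^{-\gamma}$, and $1/\mu_j\lesssim jT^\gamma$ for $j\ge1$.

**Step 3: The sampling term.** In each cell, draw $\xi$ uniformly on $[0,1]$, independently of $p$. Given $\xi$, let the $Y_t(1)$ be i.i.d. Bernoulli$(\xi)$. After $N$ observed outcomes, the expected posterior variance of $\xi$ is $1/\{6(N+2)\}$.

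The cells remain independent given the data. Every estimator therefore satisfies
$$\mathbb E(\check\theta-\theta_n)^2\ge\frac1n\,\mathbb E\operatorname{Var}(\bar\tau\mid\text{data})\ge\frac1n\,\mathbb E\frac{(1-N/T)^2}{6(N+2)}\gtrsim\frac1{nT^\gamma}\sum_{0\le j\le T/2}(j+1)^{\gamma-2}\asymp\frac{v_T}n .\tag{C.2}$$

**Step 4: A smooth effect that the data cannot detect.** We use two classical inequalities (DeVore and Lorentz, 1993, Chapters 4 and 7).

- *Markov.* A polynomial $f$ of degree $K$ on $[0,1]$ satisfies $\|f'\|_\infty\le2K^2\|f\|_\infty$.
- *Favard.* Let $f$ be smooth and $2\pi$-periodic, and let $l\ge1$ be an integer. Then $f$ lies within uniform distance $(\pi/2)K^{-l}\|f^{(l)}\|_\infty$ of a trigonometric polynomial of degree at most $K$.

**Lemma C.1.** *Let $l$ be an integer exceeding a large constant, and put $K=\min\{T,\lceil(e^3Tl)^{1/2}\rceil\}$. There is a function $\delta$ with Hölder norm at most $1/2$ such that $\epsilon=\mathbb E\delta(p)$ and $d_j=\mathbb E[\delta(p)\mathbb 1\{N=j\}]$ satisfy*
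$$\epsilon\asymp K^{-2(s+\gamma)},\qquad d_0\ge\epsilon/2,\qquad\sum_{j\ge1}\frac{d_j^2}{\mu_j}\lesssim T^{-2s-\gamma}e^{-l}.$$
*If $K=T$, then $d_j=0$ for all $j\ge1$.*

*Proof. Construction.* Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $c_r$ be the mean of $\sin^{2r}$ over a period, and define
$$\nu(x)=c_r^{-1}\sin^{2r}(2Kx)\sum_{j\in\mathbb Z}\chi(j/K)e^{\mathrm ijx},\qquad\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f\nu .$$
Poisson summation gives
$$|\nu(x)|\lesssim K(1+K|x|)^{-4}\qquad(|x|\le\pi).\tag{C.3}$$
The factor $c_r^{-1}\sin^{2r}(2Kx)$ has mean one, and its other frequencies are nonzero multiples of $4K$. So the Fourier coefficients of $\nu$ equal one at all frequencies $|j|\le K$. That is,
$$\langle f\rangle=f(0)\quad\text{for all trigonometric polynomials }f\text{ of degree at most }K.\tag{C.4}$$

Write $p=\sin^2(x/2)$ with $x\in[0,\pi]$, and put $z=p(1-p)=\frac14\sin^2x$. The density of $x$ is $z^{\gamma-1/2}/C_\gamma$, where $C_\gamma$ is the beta normalizing constant. For a small constant $c_2$, set
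$$\epsilon=c_2K^{-2(s+\gamma)},\qquad\delta(p)=\frac{\epsilon\,C_\gamma}\pi\,\nu(x)\,z^{1/2-\gamma}.$$
Then $\mathbb E[\delta(p)f(x)]=\epsilon\langle f\rangle$ for even $f$. In particular, $\mathbb E\delta(p)=\epsilon$.

*Smoothness.* Both $\nu/z^r$ and $z\nu$ are even trigonometric polynomials. They are therefore polynomials in $p$, of degree $O(K)$. Their sup norms are $O(K^{2r+1})$ and $O(K^{-1})$, respectively. By Markov's inequality, each derivative in $p$ costs a factor $O(K^2)$.

Apply Leibniz's rule to $(\nu/z^r)\,z^{r+1/2-\gamma}$ where $z\le K^{-2}$, and to $(z\nu)\,z^{-1/2-\gamma}$ where $z>K^{-2}$. Since $r+1/2-\gamma>k+1$, we obtain
$$\|\delta^{(j)}\|_\infty\lesssim\epsilon K^{2\gamma+2j}=c_2K^{2(j-s)}\qquad(j\le k+1).$$
Consequently,
$$|\delta^{(k)}(a)-\delta^{(k)}(a')|\lesssim c_2K^{2(k-s)}\min(1,K^2|a-a'|)\le c_2|a-a'|^{s-k}.$$
For small $c_2$, the Hölder norm is at most $1/2$.

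*Moments.* Let
$$f_j(x)=\binom Tj\sin^{2j}(x/2)\cos^{2(T-j)}(x/2),\qquad\phi_j=\langle f_j\rangle-f_j(0).$$
Then $d_j=\epsilon(\mathbb 1\{j=0\}+\phi_j)$. If $K=T$, every $\phi_j$ vanishes by (C.4), and we are done.

Otherwise $K^2\ge e^3Tl$. The entire function $f=\sum_j\operatorname{sign}(\phi_j)f_j$ satisfies
$$|f(x+\mathrm iy)|\le\Big(\big|\sin\tfrac{x+\mathrm iy}2\big|^2+\big|\cos\tfrac{x+\mathrm iy}2\big|^2\Big)^T=(\cosh y)^T\le e^{Ty^2/2}.$$
Cauchy's estimate with radius $(l/T)^{1/2}$ gives $\|f^{(l)}\|_\infty\le(eTl)^{l/2}$. Favard's inequality, (C.3) and (C.4) then give
$$\sum_j|\phi_j|=\langle f\rangle-f(0)\lesssim(eTl/K^2)^{l/2}\le e^{-l}.$$
Hence $d_0\ge\epsilon/2$ for large $l$.

For $j\ge1$, we have $jf_j\le Tp\le Tx^2/4$. So (C.3) yields $j|\phi_j|\lesssim T/K^2\le1$. Using $K^2\ge T$ once more,
$$\sum_{j\ge1}\frac{d_j^2}{\mu_j}\lesssim\epsilon^2T^\gamma\sum_{j\ge1}j\phi_j^2\lesssim T^{-2s-\gamma}e^{-l}.\qquad\square$$

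**Step 5: Two hypotheses.** Under $P_\pm$, let all units in a cell share the outcome $Y_t(1)=Y^*\in\{-1,1\}$, with $\mathbb E[Y^*\mid p]=\pm\delta(p)$. Then $P_\pm\in\mathcal P_{PS}$ and $\theta_0=\pm\epsilon$.

A cell reveals $N$, and it reveals $Y^*$ only if $N\ge1$. Given these, the covariates and the positions of the treated units have the same distribution under both hypotheses. Moreover,
$$P_\pm(N=j,\,Y^*=y)=(\mu_j\pm yd_j)/2,\qquad|d_j|\le\mu_j/2 .$$
Bounding the Kullback–Leibler divergence in each cell by the chi-squared divergence, we obtain for the observed samples
$$\mathrm{KL}\le8n\sum_{j\ge1}\frac{d_j^2}{\mu_j}\lesssim nT^{-2s-\gamma}e^{-l}.\tag{C.5}$$

Take $l$ to be $\lceil\log(e+nT^{-2s-\gamma})\rceil$ plus a large integer constant. Then $K^2\asymp T\ell$, and Pinsker's inequality bounds the total variation distance by $1/2$. By Le Cam's two-point argument, any estimator of a quantity equal to $\pm a$ under $P_\pm$ has worst-case $L^2$ error at least $a/2$.

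For $\theta_0$, this gives the lower bound $c(T\ell)^{-(s+\gamma)}$. The same argument with the constant function $\delta=cn^{-1/2}$ gives a lower bound of order $n^{-1/2}$. With (C.1), this proves (3.2).

For the sample ATE, write
$$\theta_n=\mathbb E_n[Y^*\mathbb 1\{N\ge1\}]+\mathbb E_n[Y^*\mathbb 1\{N=0\}].$$
The first term is observed. The second has mean $\pm d_0$ and variance at most $\mu_0/n\lesssim v_T/n$. Subtracting the first term from $\check\theta$ produces an estimator of $\pm d_0$. Therefore
$$\sup_{\mathcal P_{PS}}\|\check\theta-\theta_n\|_2+C(v_T/n)^{1/2}\ge d_0/2\gtrsim(T\ell)^{-(s+\gamma)}.$$
Together with (C.2), this proves (3.1). $\square$

**Proof of Corollary 3.1.** For the upper bound, fix $T$ and let $n\to\infty$ in the risk bound (3.2) for $\hat\theta$. The estimator has the same distribution under observationally equivalent laws, so their ATEs differ by $O(T^{-2(s+\gamma)})$.

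For the lower bound, take $l$ so large that $K=T$. Then $P_+$ and $P_-$ are observationally equivalent, and their ATEs differ by $2\epsilon\asymp T^{-2(s+\gamma)}$. $\square$

## Appendix D: Proof of Theorem 3.3

**Part (i).** The condition implies $T\ge n^c$ for large $n$, so $v_T\to0$. Put $x=nT^{-2s-\gamma}$. If $x\le T^{\gamma/2}$, then $n(T\ell)^{-2(s+\gamma)}\le xT^{-\gamma}\le T^{-\gamma/2}$. If $x>T^{\gamma/2}$, then $\ell\gtrsim\log n$. In both cases $n(T\ell)^{-2(s+\gamma)}\to0$.

Theorem 3.2 therefore gives $\sup_{\mathcal P}\sqrt n\,\|\hat\theta-\theta_n\|_2\to0$, which proves the expansion. Since $|\bar\tau|\le2$ and $\sigma\ge\underline\sigma$, the Berry–Esseen theorem gives uniform asymptotic normality of $\sqrt n(\theta_n-\theta_0)/\sigma$.

It remains to show that $\hat\sigma$ is consistent. The difference $\hat\tau-\bar\tau$ is the sum of $V(\hat b,\hat\beta)$ and its reflected version. By Lemma A.3, $V$ is Lipschitz in $(b,\beta)$.

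On $\mathcal P_{PS}$, (B.5) gives $\mathbb E\,V(b^*,\beta_0)^2\lesssim v_T$. On $\mathcal P_{OR}$, the conditioning argument in Step 1 of Appendix B gives $\mathbb E\,V(b_0,\hat\beta)^2\lesssim v_T$. With Lemma A.4, it follows that $\mathbb E_n(\hat\tau-\bar\tau)^2\to0$ in mean, uniformly over $\mathcal P$. Hence $\hat\sigma/\sigma\to1$ in probability, uniformly.

**Part (ii).** Pass to a subsequence on which $(T\log n)^{s+\gamma}/\sqrt n$ is bounded. Use the hypotheses $P_\pm$ of Appendix C with $l=\lceil2\log n\rceil$. Under both, $\sigma^2=1-\epsilon^2\in[3/4,1]$.

By (C.5), the total variation distance between the observed samples tends to zero. Since $K^2\lesssim T\log n$, we also have $\sqrt n\,\epsilon\ge a$ for some $a>0$.

Let $\Phi$ be the standard normal distribution function. Uniform asymptotic normality would imply
$$\liminf P_+(\check\theta>0)\ge\Phi(a)>\Phi(-a)\ge\limsup P_-(\check\theta>0).$$
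This contradicts the convergence in total variation. $\square$
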